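# Optimal allocation strategies for early read-outs in platform trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a platform trial, an arm can be analysed as soon as it has reached its required precision. Yet the allocation that minimises the total sample size is the multi-arm trial, which gives no result before the end. We ask which design minimises the average number of patients recruited before an arm is read out. We assume $K$ treatments available at the start, a shared control, normal outcomes with known common variance, real-valued sample sizes and one period-adjusted analysis per arm.

For the stratified analysis with concurrent controls, we determine the optimal design for every $K$ and all precision targets. Its allocation ratios depend only on the number of unfinished arms. The arms leave one at a time, and for $K\ge4$ some enter late although they are available.

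For a common target variance $\sigma^2/b$, we obtain the whole trade-off between average read-out time and total sample size under this analysis. As $K\to\infty$, the minimal average is $b\{K/2+(\tfrac35\sqrt[3]{12}+o(1))K^{2/3}\}$, asymptotically half that of the multi-arm trial. With the regression model that also admits non-concurrent controls, it is $b\{K/2+(\pi^{-1}\sqrt{2/3}+o(1))\sqrt K\log K\}$, attained to this order by an inverse-square allocation rule.

## 1 Introduction

Platform trials evaluate several treatments against one control and let arms start and stop at different times. The arms share control patients, which favours running them together. They also compete for the same stream of recruits, so each additional open arm postpones the results of the others.

When allocation ratios change, the analysis should adjust for time. One option is to compare each arm with its concurrent controls within periods and combine these comparisons. Another is to fit a regression model with period effects to all data collected so far. This also uses non-concurrent controls, but requires a time trend common to all arms [3, 4].

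Bofill Roig, Glimm, Mielke and Posch [1] minimised the larger variance in a trial with two treatments under both analyses. If the schedule is free, their optimum is the multi-arm trial with Dunnett's square root rule [2]. If one arm enters late, it is still optimal for both to finish together, which they note is seldom practical. They therefore treat the exit time of the first arm as a given constraint. In this paper, we let the criterion reward early results and ask which exit times, entry times and allocations are then optimal.

Bennett and Mander [5] optimised power when an arm is added. The speed of multi-arm and platform designs has been compared by simulation [6, 7, 8]. To our knowledge, the average read-out time has not been minimised over the allocations of a trial with a shared control.

The criterion itself is classical in scheduling [9]. Aalto et al. [10] gave a recursion for jobs with a symmetric region of service rates, and proved it optimal under the condition that its terms increase. Explicit policies are known when each job has a concave speed-up depending on its own share of the resource [11, 12].

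Here, the stratified analysis leads to a recursion of the kind in [10]. We solve its steps explicitly and prove the monotonicity condition for the shared control (Theorem 1). We then add a penalty on the sample size, under which that condition can fail and arms finish in groups (Theorem 2). The regression analysis lies outside these scheduling models, because its information is not a sum over periods. For it, we prove matching upper and lower bounds, including the constant of the second-order term (Theorem 3).

Section 2 describes the designs and the criterion. Sections 3 and 4 treat the stratified and the regression analysis. Section 5 gives an example and Section 6 a discussion. Two longer derivations are in the appendices.

## 2 Designs, analyses and optimality criterion

Consider $K$ experimental arms and a control arm $0$. Outcomes are independent and normal with known variance $\sigma^2$, and $\theta_i$ is the effect of arm $i$ relative to control. As in [1], sample sizes are non-negative real numbers and variances are computed in the absence of a trend.

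A design is a finite sequence of periods with constant allocation in each. Each arm is analysed once, at the end of some period, and then stops recruiting. At this *read-out*, the variance of its effect estimate must be at most $\sigma^2/b_i$, for a given *target* $b_i>0$. The read-out time $T_i$ is the number of patients recruited to the whole platform by then. We minimise
$$\bar T=\frac1K\sum_{i=1}^K T_i .$$
With a constant recruitment rate and a common follow-up time, this is equivalent to minimising the average calendar time to a result.

It is convenient to **count backwards**. Arm $K$ is read out first and arm $1$ last. Period $s$ is the one in which arms $1,\dots,s$ are unfinished, so the periods occur in the order $K,\dots,1$. Empty periods represent simultaneous read-outs. Let $n_{i,s}$ be the sample size of arm $i$ in period $s$, and write $N_s=\sum_{i=0}^s n_{i,s}$ and $N=\sum_sN_s$. Then
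$$T_i=\sum_{s\ge i}N_s,\qquad \sum_iT_i=\sum_s sN_s. \tag{1}$$

We consider the two analyses of [1].

* The *stratified analysis* combines the within-period differences between arm $i$ and control with inverse-variance weights. Its variance is $\sigma^2/I_i$, where
$$I_i=\sum_{s\ge i}h(n_{i,s},n_{0,s}),\qquad h(a,c)=\frac{ac}{a+c},\quad h(0,0)=0 .$$
* The *regression analysis* fits the means $\tau_s+\theta_j$, with $\theta_0=0$, by least squares to all arms in the periods $s\ge i$.

Nothing is lost by allowing only $K$ periods. Merging adjacent periods that are not separated by a read-out leaves every $T_i$ unchanged. It increases no variance, since $h$ is superadditive and the regression loses a nuisance parameter. Uniqueness statements below refer to merged designs.

For a common target $b$, separate consecutive trials give $\bar T=2(K+1)b$. The multi-arm trial with the square root rule gives $\bar T=N=(1+\sqrt K)^2b$.

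## 3 Optimal designs with concurrent controls

We use the stratified analysis and distinguish three cases.

* **Case 1:** all treatments are available at the start, and $\bar T$ is minimised.
* **Case 2:** in addition, the total sample size is penalised.
* **Case 3:** a treatment becomes available late.

### 3.1 Case 1: Minimal average read-out time

Write $t_+=\max(t,0)$ and define
$$z_m=\sqrt m+\Big(m-\sum_{i<m}(z_i-\sqrt m)_+^2\Big)^{1/2},\qquad m=1,2,\dots$$
By induction the sum is at most $m-1$. Hence $z_m\ge\sqrt m+1$ and
$$\sum_{i\le m}(z_i-\sqrt m)_+^2=m. \tag{2}$$
The first terms are $2,\ 2.701,\ 3.142,\ 3.484,\ 3.787$. Appendix A proves the following.

**Lemma 1.** *The sequence $z_m-\sqrt m$ is strictly increasing, and $z_m^2=m+(\sqrt[3]{12}+o(1))m^{2/3}$.*

**Theorem 1.** *Suppose that all arms are available at the start and the analysis is stratified. Order the targets as $b_1\ge\dots\ge b_K>0$. Then*
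$$\min\sum_iT_i=\sum_{i=1}^Kz_i^2\,b_i .$$
*The optimal design is unique up to exchanging arms with equal targets. It reads out the arms one at a time, smallest target first. In period $m$ it allocates in the ratio*
$$n_{0,m}:n_{1,m}:\dots:n_{m,m}=\sqrt m:(z_1-\sqrt m)_+:\dots:(z_m-\sqrt m)_+ . \tag{3}$$
*The control sample sizes solve the triangular system*
$$\sum_{m=i}^K n_{0,m}\,g_{i,m}=b_i\quad(i=1,\dots,K),\qquad g_{i,m}=\Big(1-\frac{\sqrt m}{z_i}\Big)_+ . \tag{4}$$

*Proof.* For $a,c\ge0$ and $x,z>0$,
$$z^2h(a,c)\le x^2a+(z-x)_+^2c, \tag{5}$$
with equality exactly when $xa=(z-x)_+c$. Indeed, for $z>x$ and $a+c>0$, the two sides differ by $\{xa-(z-x)c\}^2/(a+c)$. For $z\le x$, use that $h(a,c)<a$ whenever $a>0$.

Take $x=\sqrt m$ and $z=z_i$, and sum over $i\le m$. By (2),
$$\sum_{i\le m}z_i^2\,h(n_{i,m},n_{0,m})\le mN_m. \tag{6}$$
Summing over $m$ and using (1) gives $\sum_iT_i\ge\sum_iz_i^2I_i$.

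In any admissible design, $I_i\ge b_{\nu(i)}$ for some permutation $\nu$. The $z_i$ are strictly increasing by Lemma 1. The rearrangement inequality therefore gives $\sum_iT_i\ge\sum_iz_i^2b_i$. Equality holds exactly when $b_{\nu(i)}=b_i=I_i$ for all $i$ and (3) holds in every non-empty period.

Under (3) we have $h(n_{i,m},n_{0,m})=n_{0,m}g_{i,m}$, so the conditions $I_i=b_i$ become (4). As $g_{i,i}>0$, this system has one solution, and $n_{0,K}>0$. Subtracting consecutive equations gives
$$n_{0,i}\,g_{i,i}=b_i-b_{i+1}+\sum_{m>i}n_{0,m}(g_{i+1,m}-g_{i,m}). \tag{7}$$
By downward induction, all terms on the right are non-negative and the term $m=i+1$ is positive. The solution is thus a design with $K$ non-empty periods. ∎

The ratios (3) depend neither on the targets nor on $K$, so one table serves every trial. Table 1 gives its first rows.

Arm $i$ recruits exactly in the periods $m\le K$ with $i\le m<z_i^2$. Since $z_1^2=4$, the last arm waits until at most three arms remain. Staggered exit is therefore optimal for all $K\ge2$, and staggered entry for all $K\ge4$.

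**Table 1.** Optimal allocation (%) when $m$ arms are unfinished. Arm $m$ is read out next.

| $m$ | Control | Arm 5 | Arm 4 | Arm 3 | Arm 2 | Arm 1 |
|---|---|---|---|---|---|---|
| 5 | 34.9 | 24.2 | 19.5 | 14.1 | 7.3 | 0 |
| 4 | 37.5 | – | 27.9 | 21.4 | 13.2 | 0 |
| 3 | 39.5 | – | – | 32.2 | 22.1 | 6.1 |
| 2 | 43.0 | – | – | – | 39.2 | 17.8 |
| 1 | 50.0 | – | – | – | – | 50.0 |

**Corollary 1.** *For a common target $b$, the design of Theorem 1 satisfies, as $K\to\infty$,*
$$\frac{\bar T}b=\frac K2+\Big(\frac35\sqrt[3]{12}+o(1)\Big)K^{2/3},\qquad \frac Nb=K+O(K^{2/3}).$$

*Proof.* The first statement follows by summing the expansion in Lemma 1. For the second, (6) is an equality for this design. Dividing it by $m\ge i$ and summing gives $N\le b\sum_iz_i^2/i$. Also $N\ge Kb$, because $h(a,c)\le a$. ∎

Compared with the multi-arm trial, the ratio of average read-out times thus tends to $1/2$, while the ratio of sample sizes tends to $1$.

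### 3.2 Case 2: Penalised total sample size

Let the target be common, and minimise $\sum_iT_i+\omega N$ for a given $\omega\ge0$. Put $x_m=\sqrt{m+\omega}$. We construct $\zeta_1,\dots,\zeta_K$ in groups, starting from $p=0$. Given $\zeta_1,\dots,\zeta_p$ with $p<K$, compute
$$c_m=x_m+\Big(\frac{x_m^2-\sum_{i\le p}(\zeta_i-x_m)_+^2}{m-p}\Big)^{1/2},\qquad p<m\le K .$$
Let $q$ be the largest index at which $c_m$ is minimal. The next group is $\{p+1,\dots,q\}$, and we set $\zeta_{p+1}=\dots=\zeta_q=c_q$. Then continue with $p=q$.

**Theorem 2.** *Suppose that all arms are available at the start, have a common target $b$, and are analysed by stratification. Then*
$$\min\Big(\sum_iT_i+\omega N\Big)=b\sum_i\zeta_i^2 .$$
*The optimal design is unique up to relabelling. It is given by (3) and (4) with $\zeta_i,x_m$ in place of $z_i,\sqrt m$. Two arms finish together exactly when they belong to the same group.*

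*For $\omega\ge K^{3/2}$, this design is the multi-arm trial with the square root rule. Every design that is Pareto optimal for $(\bar T,N)$ is obtained for some $\omega$.*

*Proof.* The number $c_m$ is the value which, assigned to arms $p+1,\dots,m$, produces equality in
$$\sum_{i\le m}(\zeta_i-x_m)_+^2\le x_m^2. \tag{8}$$
Inductively, (8) holds at $p$, so the radicand is positive. By the choice of $q$, (8) holds throughout the new group, with equality at $q$, and $\zeta_m>x_m$ there. Extending the group beyond $q$ would make (8) strict. The next group therefore has a strictly larger value.

Now $\sum_iT_i+\omega N=\sum_mx_m^2N_m$, so (5) and (8) give the lower bound. Equality again forces (3) and (4), which have one solution. By (7) and downward induction, $n_{0,i}=0$ if $i$ and $i+1$ are in the same group, and $n_{0,i}>0$ otherwise. Thus (8) is an equality in every non-empty period, and the bound is attained.

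For $p=0$ we have $c_m=\sqrt{m+\omega}\,(1+m^{-1/2})$. Its derivative in $m$ has the sign of $m^{3/2}-\omega$. If $\omega\ge K^{3/2}$, there is a single group, and (3) is the square root rule.

Finally, the admissible designs form a convex set because $h$ is concave. A Pareto optimal design therefore minimises a non-zero, non-negative combination of $\bar T$ and $N$. If the weight of $\bar T$ is zero, the design has $\bar T\le N\le(1+\sqrt K)^2b$. It is then also optimal for $\omega=K^{3/2}$. ∎

### 3.3 Case 3: Late availability

The lower bound in Theorem 1 covers all entry patterns. Its design therefore remains optimal if each treatment is available by the time (3) first calls for it.

Theorem 1 also settles the two-treatment setting of [1]. Let the target be common, and let one treatment arrive after $t_0<4b$ patients. Splitting a period in proportion changes no information, so we may assume that a period ends at $t_0$.

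The early arm has by then collected information $I\le t_0/4$, with equality under 1:1 allocation. Applying Theorem 1 to the remaining targets $b$ and $b-I$ gives
$$T_1+T_2\ge 2t_0+z_1^2b+z_2^2(b-t_0/4).$$
This bound is attained by 1:1 allocation up to $t_0$, followed by the last two rows of Table 1. Unlike the minimax allocation in [1], the ratio used during the overlap does not depend on the entry time.

## 4 Optimal allocation with non-concurrent controls

We now turn to the regression analysis, in which every arm helps to estimate the period effects.

**Theorem 3.** *Suppose that all arms are available at the start, have a common target $b$, and are analysed by regression. As $K\to\infty$,*
$$\inf\frac{\bar T}b=\frac K2+\Big(\frac1\pi\sqrt{\frac23}+o(1)\Big)\sqrt K\log K .$$
*This is attained, up to the $o(1)$ term, by designs with $N/b=K+O(\sqrt K\log K)$.*

By scaling, take $b=\sigma=1$. The constant comes from
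$$\gamma=\int_0^\infty\log^2\Big|\frac{x-1}{x}\Big|\,dx=\int_{-\infty}^1\frac{\log^2|r|}{(1-r)^2}\,dr=\frac{2\pi^2}3 . \tag{9}$$
Here $r=(x-1)/x$. The range $0<r<1$ contributes $2\sum_{k\ge1} k^{-2}=\pi^2/3$. The range $r<0$ contributes the variance of the standard logistic distribution, also $\pi^2/3$.

The proof uses the correspondence between block designs and electrical networks [13], and a logarithmic test function of the kind used to prove recurrence of networks [14].

### 4.1 Variance and cost of a design

At the read-out of arm $i$, the quadratic form of the information matrix at $(\tau,\theta)=(u,-v)$ is
$$\mathcal E_i(u,v)=\sum_{s\ge i}\Big\{n_{0,s}u_s^2+\sum_{j=1}^sn_{j,s}(u_s-v_j)^2\Big\}.$$
The least squares estimate of $\theta_i$ has variance $\sup v_i^2/\mathcal E_i(u,v)$, where $0/0=0$.

Put $n_i=\sum_sn_{i,s}$ and $\bar u_i=\sum_sn_{i,s}u_s/n_i$. The form depends on $v_i$ only through the additive term $n_i(v_i-\bar u_i)^2$. Maximising over $v_i$ gives
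$$\operatorname{Var}(\hat\theta_i)=\frac1{n_i}+R_i,\qquad R_i=\sup_{u,v}\frac{\bar u_i^2}{\mathcal E_i(u,v)}. \tag{10}$$

We rewrite (1) as
$$\sum_iT_i=\sum_{j=1}^Kjn_j+D+H, \tag{11}$$
where
$$D=\sum_{j=1}^KD_j,\qquad D_j=\sum_s(s-j)\,n_{j,s},\qquad H=\sum_ss\,n_{0,s}.$$
The term $D$ is the cost of recruiting to an arm ahead of its turn, and $H$ is the cost of the controls. Let $X=\sum_iT_i-K(K+1)/2$. We must show that the infimum of $X$ is asymptotic to $\frac23\gamma^{-1/2}K^{3/2}\log K$.

### 4.2 Lower bound

In an admissible design, (10) implies $n_i\ge1+R_i$. Hence
$$X\ge\sum_iiR_i+D+H. \tag{12}$$

For large $K$, put $\ell_0=\sqrt K\log^2K$, $\ell_1=K/\log K$ and $J=\log(\ell_1/\ell_0)\sim\frac12\log K$. Define
$$f(x)=\min\{J,\ (\log(\ell_1/|x|))_+\},\qquad f(0)=J .$$
This function has Lipschitz constant $1/\ell_0$ and total variation $2J$.

For each arm $i\ge\ell_1$, evaluate $\mathcal E_i$ at $u_s=f(s-i)$ and $v_j=f(j-i)$. Since $n_i\ge1$, we have $\bar u_i\ge J-D_i/\ell_0$. Since $\bar u_i^2\le R_i\mathcal E_i$, every $\lambda>0$ satisfies
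$$iR_i\ge2\lambda\sqrt i\,(J-D_i/\ell_0)-\lambda^2\mathcal E_i. \tag{13}$$

We next bound the coefficients in $\sum_{i\ge\ell_1}\mathcal E_i$. With $d=s-j$, the coefficient of $n_{j,s}$ is at most $\sum_{x=0}^\infty\phi(x)$, where $\phi(x)=\{f(x)-f(x-d)\}^2$.

As $f$ is a truncated logarithm, (9) gives $\int_0^\infty\phi\le\gamma d$. The total variation of $\phi$ is at most $2(d/\ell_0)\cdot4J$. The sum exceeds the integral by at most the total variation, so the coefficient is at most $(\gamma+8J/\ell_0)d$.

The coefficient of $n_{0,s}$ vanishes for $s<\ell_1$. Otherwise, for large $K$, it is at most
$$\sum_{x=0}^\infty f(x)^2\le J^2+\int_0^{\ell_1}\log^2(\ell_1/x)\,dx=J^2+2\ell_1\le3s .$$

Summing (13) therefore yields
$$\sum_iiR_i\ge2\lambda J\sum_{\ell_1\le i\le K}\sqrt i-\Big\{\frac{2\lambda\sqrt K}{\ell_0}+\lambda^2\Big(\gamma+\frac{8J}{\ell_0}\Big)\Big\}D-3\lambda^2H .$$
Fix $\lambda<\gamma^{-1/2}$. For large $K$, the factors multiplying $D$ and $H$ are below one. By (12), uniformly over designs,
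$$X\ge\big(\tfrac23\lambda-o(1)\big)K^{3/2}\log K .$$
Letting $\lambda\uparrow\gamma^{-1/2}$ proves the lower bound.

### 4.3 An inverse-square allocation

Fix $M\ge4$. For integers $j$ and $d\ge0$, put
$$A_j=\sqrt{\max(j,K/M)/\gamma},\qquad w_j(d)=\frac{A_j}{(A_j+d)(A_j+d+1)} .$$
These weights satisfy $\sum_{e\ge d}w_j(e)=A_j/(A_j+d)$. Define a preliminary design by
$$n_{j,s}=w_j(s-j)\quad(j\le s<K),\qquad n_{j,K}=\sum_{s\ge K}w_j(s-j),$$
for $j=1,\dots,K$. Thus $n_j=1$, and an arm's recruitment falls off with the inverse square of its distance from the head of the queue.

The control receives two contributions:

* the patients that the same formulas would give to fictitious arms $j=-K+1,\dots,0$ in periods $1,\dots,K$;
* a further $K^{-1/2}$ in each period $s<K$, and $(K+1)K^{-1/2}$ in period $K$.

Appendix B proves the following bound.

**Lemma 2.** *There are constants $\eta_M>0$, tending to zero as $M\to\infty$, such that for all $K\ge K_0(M)$ and $1\le i\le K$, the preliminary design satisfies*
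$$R_i\le\bar R_i:=(1+\eta_M)\frac{\log K}{2\gamma A_i}.$$

Multiply all sample sizes of arm $j\ge1$ by $\kappa_j=1/(1-\bar R_j)$, which tends to one uniformly in $j$. This leaves $\bar u_i$ unchanged and can only increase $\mathcal E_i$. By (10), every variance is now at most one.

We bound the three terms in (11), with $M$ fixed and $K\to\infty$. Since $j\le\gamma A_j^2$,
$$j(\kappa_j-1)\le(1+\eta_M+o(1))\,\tfrac12A_j\log K .$$
Next,
$$D_j=\kappa_j\sum_{d=1}^{K-j}\frac{A_j}{A_j+d}\le\kappa_jA_j\log(1+K/A_j)=(1+o(1))\,\tfrac12A_j\log K .$$
Finally, as $A_j\le\sqrt K$,
$$H\le2K^{3/2}+\sqrt K\sum_{j=-K+1}^0\sum_{t=1}^K\frac1{t-j}\le4K^{3/2},$$
because each value $e=t-j<2K$ occurs at most $e$ times.

We also have $\sum_{j=1}^KA_j\le\gamma^{-1/2}(\frac23+M^{-3/2}+o(1))K^{3/2}$. Together these bounds give
$$X\le(1+\eta_M+o(1))\big(\tfrac23+M^{-3/2}\big)\gamma^{-1/2}K^{3/2}\log K .$$

The control receives at most $2\sqrt K+\sqrt K(1+\log K)$ patients. Since $A_j\ge\sqrt{j/\gamma}$, we have $\sum_j(\kappa_j-1)=O(\sqrt K\log K)$, with a constant that stays bounded as $M$ grows. Letting $M\to\infty$ slowly with $K$ completes the proof of Theorem 3. ∎

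In this design, every arm recruits a little from the first period onwards. The improvement over Corollary 1 comes from the model's use of these patients to link distant periods. The lower bound shows that late entry, combined with non-concurrent controls, cannot improve the second-order term further.

## 5 Example

We take the parameters of the hypercholesterolemia example in [1]: effect $0.72$, variance $1$, one-sided level $0.025$ and power $80\%$ per arm. These give $b=15.14$. The analysis is stratified, and all figures are evaluated from the formulas above and then rounded.

With two treatments, the multi-arm trial reports both results after 88 patients. The design of Theorem 1 reports them after 74 and 97. Table 2 shows the trade-off for five treatments.

**Table 2.** Read-out times in patients for $K=5$. The last read-out time equals $N$.

| Design | 1st | 2nd | 3rd | 4th | 5th | Average |
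|---|---|---|---|---|---|---|
| Separate trials | 61 | 121 | 182 | 242 | 303 | 182 |
| Optimal, $\omega=0$ | 106 | 118 | 134 | 160 | 204 | 144 |
| Optimal, $\omega=1$ | 116 | 127 | 143 | 167 | 181 | 147 |
| Optimal, $\omega=2$ | 124 | 136 | 151 | 170 | 170 | 150 |
| Optimal, $\omega=5$ | 140 | 153 | 161 | 161 | 161 | 155 |
| Multi-arm trial | 159 | 159 | 159 | 159 | 159 | 159 |

Relative to the multi-arm trial, Theorem 1 reduces $\bar T$ by $3\%$ for $K=2$, $9\%$ for $K=5$ and $14\%$ for $K=10$. The limit of one half is thus approached slowly. For $K=5$, the full reduction costs $29\%$ more patients, whereas $\omega=2$ gives a $5\%$ reduction for $7\%$ more patients.

## 6 Discussion

We derived allocation rules that minimise the average time to a result. Staggered entry and exit are usually regarded as constraints that move a platform away from the ideal multi-arm trial. Under this criterion and the stratified analysis, they are optimal even when all treatments are ready at the start. The multi-arm trial is one end of the trade-off described by Theorem 2.

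The analysis determines both the shape of the allocation and the cost of the control. If the control mean were known and there were no adjustment for time, the minimal average would be $(K+1)b/2$. Stratification adds a delay of order $K^{2/3}b$, and regression one of order $\sqrt K\log K\cdot b$. The smaller delay relies on equal, additive time trends in all arms. Theorem 3 is asymptotic, and we do not claim that its design is preferable for small $K$.

We assumed one analysis per arm and a recruitment stream that does not depend on which arms are open. Interim analyses, general arrival times and the exact optimum of the regression analysis for finite $K$ remain open.

## Appendix A: Proof of Lemma 1

Write $x_m=\sqrt m$ and $y_m=z_m-x_m$. We know that $1\le y_m\le x_m$.

**Monotonicity.** We have $y_1=1$ and $y_2^2=4\sqrt2-4>1$. Let $m\ge2$ and assume $y_1<\dots<y_m=:y$. Put
$$\delta_-=x_m-x_{m-1},\qquad \delta_+=x_{m+1}-x_m,\qquad \Delta=\delta_-+\delta_+ .$$
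Then $1/\delta_+-1/\delta_-=\Delta=2/(x_{m-1}+x_{m+1})$.

Let $G(t)=\sum_{i\le m}(z_i-t)_+^2$. By (2),
$$G(x_{m-1})=m-1+(y+\delta_-)^2,\qquad G(x_m)=m,\qquad G(x_{m+1})=m+1-y_{m+1}^2 .$$
The derivative $G'$ is Lipschitz, and $G''(t)=2\,\#\{i\le m:z_i>t\}$ almost everywhere.

For $t\in[x_{m-1},x_{m+1}]$, this count is at most $m+1-(t-y)^2$. Indeed, if $t\ge y$, then $z_i>t$ implies $i>(t-y)^2$, and $(t-y)^2\le m+1$. If $t<y$, then $(t-y)^2\le\delta_-^2\le1$.

By Taylor's formula, the difference of consecutive slopes of $G$ is $\Delta/2$ times the mean of $G''$ under the triangular distribution with knots $x_{m-1},x_m,x_{m+1}$. This distribution has mean $\bar t=(x_{m-1}+x_m+x_{m+1})/3$. Jensen's inequality gives
$$\frac{1-y_{m+1}^2}{\delta_+}+\frac{(y+\delta_-)^2-1}{\delta_-}\le\Delta\{m+1-(\bar t-y)^2\}.$$
Rearranging,
$$\frac{y_{m+1}^2-y^2}{\delta_+}\ge\delta_-+2y-\Delta\,(m-\bar t^{\,2}+2\bar ty).$$

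Concavity of the square root gives $\Delta\bar t\ge1$, so the right side is non-increasing in $y$. At $y=x_m$ it is at least $\delta_-+2x_m-2m\Delta$.

This quantity is positive. On the one hand, $\delta_->1/(2x_m)$ gives $(\delta_-+2x_m)^2>4m+2$. On the other, $\sqrt{m^2-1}\ge m-\frac12$ gives
$$(2m\Delta)^2=\frac{8m^2}{m+\sqrt{m^2-1}}\le\frac{8m^2}{2m-1/2}\le4m+2 .$$
Hence $y_{m+1}>y_m$.

**Growth.** For $i\le m$ we have $y_i\le y_m$ and $x_m-x_i\ge(m-i)/(2x_m)$. Thus (2) gives
$$m\le\sum_{d\ge0}\Big(y_m-\frac d{2x_m}\Big)_+^2\le y_m^2+\tfrac23x_my_m^3 .$$
As $y_m\ge1$, it follows that $y_m^3\ge(\frac32-o(1))x_m$.

Conversely, apply (2) at $m'=m+\lceil2x_my_m\rceil$ and keep only the terms $m\le i\le m'$. For these, $y_i\ge y_m$ and $x_{m'}-x_i\le(m'-i)/(2x_m)$. Therefore
$$m+2x_my_m+1\ge\sum_{d\ge0}\Big(y_m-\frac d{2x_m}\Big)_+^2\ge\tfrac23x_my_m^3 .$$
Since $y_m\to\infty$, we obtain $y_m^3\sim\frac32\sqrt m$. Substituting in $z_m^2=m+2x_my_m+y_m^2$ proves the lemma. ∎

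## Appendix B: Proof of Lemma 2

Fix $i$ and $(u,v)$. Throughout, $K$ is large in terms of $M$, and $C_M$ and $O_M(1)$ involve constants depending only on $M$.

**Step 1: Passing to integrals.** Set $u_s=u_K$ for $s>K$, $v_j=u_K$ for $j>K$, and $v_j=0$ for $j\le0$. The definition of the design gives
$$\mathcal E_i=K^{-1/2}\sum_{s=i}^{2K}u_s^2+\sum_{j>-K}\ \sum_{s\ge\max(i,j)}w_j(s-j)(u_s-v_j)^2, \tag{14}$$
in which the terms with $j>K$ vanish. If $\mathcal E_i=0$, then $\bar u_i=0$. Otherwise, write $L=A_i$ and rescale $(u,v)$ so that $\mathcal E_i=(1-2/M)L$.

Put $B=K/(M^2L)$, so that $\sqrt K/M^2\le B\le\sqrt K$. Define
$$U(x)=u_{i+\lfloor Lx\rfloor},\qquad W(y)=v_{i+\lfloor Ly\rfloor},\qquad V(y)=\int_0^1W(y-t)\,dt .$$
By the definition of $w_i$,
$$\bar u_i=\int_0^\infty\frac{U(x)}{(1+x)^2}\,dx .$$

Let $|y|\le B+1$ and $x\ge y_+$. Then $j=i+\lfloor Ly\rfloor$ satisfies $|j-i|\le2K/M^2$, so $|A_j^2/L^2-1|\le2/M$. With $s=i+\lfloor Lx\rfloor$, we have $0\le s-j\le L(x-y)+1$. Consequently,
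$$w_j(s-j)\ge\frac{1-2/M}{L\,(x-y+2)^2}.$$
Each pair $(s,j)$ corresponds to a cell of area $L^{-2}$. By (14), the integral of $\{U(x)-W(y)\}^2/(x-y+2)^2$ over this region is at most one.

Jensen's inequality in $t$ now gives the first two of the following bounds. The third comes from the first sum in (14).
$$\int_{-B}^B\int_{y_+}^\infty\frac{\{U(x)-V(y)\}^2}{(x-y+3)^2}\,dx\,dy\le1, \tag{15}$$
$$\int_0^B\{U(x)-V(x)\}^2\,dx\le9,\qquad \int_0^{2B}U(x)^2\,dx\le\sqrt K\le M^2B. \tag{16}$$

**Step 2: The smallest and largest scales.** Put $a_0=M^2$ and $a_1=B/M$. We claim that
$$\int_{-M}^M\{V(a_0t)-\bar u_i\}^2\,dt\le C_M,\qquad\int_{-M}^MV(a_1t)^2\,dt\le C_M. \tag{17}$$

For the first bound, let $Q=M^3$ and $\bar U=\int_Q^{Q+1}U$. Restricting (15) to $x\in[Q,Q+1]$ gives $\int_{-Q}^Q(V-\bar U)^2\le(2Q+4)^2$.

For $y\in[-1,0]$ we have $x-y+3\le4(1+x)$. So (15) and Jensen's inequality give $\int_{-1}^0(V-\bar u_i)^2\le16$. Hence $|\bar U-\bar u_i|\le2Q+8$, and the first bound follows.

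For the second, restricting (15) to $x\in[B,2B]$ gives $\int_{-B}^B\int_B^{2B}\{U(x)-V(y)\}^2\,dx\,dy\le36B^2$. With (16), this yields $\int_{-B}^BV^2\le(72+4M^2)B$, as required.

**Step 3: Averaging over the intermediate scales.** Define
$$F(r)=\int_{a_0}^{a_1}\{U(x)-V(rx)\}\,\frac{dx}x,\qquad\Omega=[-M,-1/M]\cup[1/M,\,1-1/M].$$
Let $\|\cdot\|$ be the norm of $L^2(\Omega,(1-r)^{-2}dr)$.

For $r\in\Omega$ and $a_0\le x\le a_1$, we have $|rx|\le B$ and $x-rx+3\le(1+3/M)(1-r)x$. Substitute $y=rx$ in (15) and apply the Cauchy–Schwarz inequality with respect to $dx/x$. This gives
$$\|F\|^2\le(1+3/M)^2\log(a_1/a_0)\le(1+3/M)^2\,\tfrac12\log K. \tag{18}$$

For $1/M\le\rho\le M$ and either sign, a change of variables and (17) give
$$F(\pm\rho)-F(\pm1)=\int_1^\rho\{V(\pm a_0t)-V(\pm a_1t)\}\,\frac{dt}t=\bar u_i\log\rho+O_M(1).$$
Moreover, $|F(1)|\le3$ by (16) and the Cauchy–Schwarz inequality. Uniformly on $\Omega$, therefore,
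$$F(r)=\bar u_i\log|r|+F(-1)\,\mathbf 1_{\{r<0\}}+O_M(1).$$

The functions $\log|r|$ and $\mathbf 1_{\{r<0\}}$ are orthogonal, since $\int_{1/M}^M(1+\rho)^{-2}\log\rho\,d\rho=0$ by the substitution $\rho\mapsto1/\rho$. Thus
$$\|F\|\ge\sqrt{\gamma_M}\,|\bar u_i|-C_M,\qquad\gamma_M=\big\|\log|r|\big\|^2 ,$$
and $\gamma_M\to\gamma$ by (9).

Combining this with (18) and the normalisation of $\mathcal E_i$, we obtain
$$\frac{\bar u_i^2}{\mathcal E_i}\le\frac{\big\{(1+3/M)\sqrt{\tfrac12\log K}+C_M\big\}^2}{(1-2/M)\,\gamma_M\,A_i}.$$
For large $K$, this proves the lemma with $1+\eta_M=(1+4/M)^2\gamma/\{(1-2/M)\gamma_M\}$. ∎
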